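# Finite sums of resolvents without a common zero in Hadamard spaces: how the brackets determine the rate

Claude

*Autonomous unpublished manuscript*

**Abstract** In an Hadamard space, a finite sum $S=\beta_0I\oplus\beta_1J_\lambda^{A_1}\oplus\cdots\oplus\beta_NJ_\lambda^{A_N}$ of everywhere defined resolvents of monotone operators depends on its bracketing. We attach to each bracketing an explicit number $\kappa$, the total weight of at most three terms. Assuming that $S$ has a fixed point $p$, but not that the operators have a common zero, we prove that the worst case of $d(S^nx,S^{n+1}x)/d(x,p)$ over all Hadamard spaces is of order $(1+\kappa n)^{-1/2}$. The upper constant is absolute, and so is the lower one when $\min\{\beta_0,\kappa\}\le 1/2$. For the usual inductive bracketing with $N\ge3$, one has $\kappa=\beta_N$. From $N=4$ on there are bracketings with $\kappa=0$, and these admit orbits of period two. We deduce that the Picard iteration and the unrelaxed viscosity iteration are guaranteed to converge, given a fixed point, exactly when $\kappa>0$. The results are applied to inconsistent convex feasibility problems.

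**Keywords** Monotone operators · Finite sums of resolvents · Asymptotic regularity · Inconsistent feasibility problems · Viscosity iterations · CAT(0) space

**Mathematics Subject Classification** 47H05 · 47H09 · 47J25 · 53C23

## 1 Introduction

An Hadamard space is a complete geodesic metric space of nonpositive curvature in the global sense of Alexandrov. Many optimization problems in such a space $X$ amount to finding $x\in X$ with

$$0\in A_ix,\qquad i=1,\dots,N, \tag{1.1}$$

where the $A_i$ are monotone operators. For one operator in a Hilbert space, the basic method is the proximal point algorithm of Martinet [13] and Rockafellar [14], which iterates the resolvent $J_\lambda^{A}$. Khatibzadeh and Ranjbar [9] carried it over to Hadamard spaces. For several operators, Izuchukwu, Mebawondu, Aremu, Abass and Mewomo [8] used the finite sum

$$Sx=\beta_0x\oplus\beta_1J_\lambda^{A_1}x\oplus\cdots\oplus\beta_NJ_\lambda^{A_N}x \tag{1.2}$$

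in viscosity iterations. Their convergence theorems assume that (1.1) has a solution.

The operation $\oplus$ is not associative, so (1.2) needs brackets. In [8] it is evaluated from left to right, which we call the *inductive bracketing*. In a Hilbert space the choice is immaterial. There $S$ is firmly nonexpansive, so that

$$\|S^nx-S^{n+1}x\|\le \frac{\|x-p\|}{\sqrt{n+1}}\qquad\text{whenever } Sp=p, \tag{1.3}$$

for all weights, whether or not (1.1) is solvable. Moreover, $S$ is asymptotically regular as soon as each $A_i$ has a zero [4]. This suggests the following question.

*What remains of (1.3) in an Hadamard space when there is no common zero, and does the answer depend on the brackets?*

Convex combinations in CAT(0) spaces are well understood when there is a common fixed point (see [5,8]). Without one, the positive results closest to ours concern two mappings. Ariza-Ruiz, López-Acedo and Nicolae [2] proved that a composition of two firmly nonexpansive mappings is asymptotically regular if it has a fixed point. Kohlenbach, López-Acedo and Nicolae [11] bounded the number of steps needed for accuracy $\varepsilon$ by an exponential in $1/\varepsilon$. Sipoş [16] transferred both results to convex combinations of two such mappings. In the other direction, Lytchak and Petrunin [12] showed that a composition of three projections need not be asymptotically regular.

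We answer the question for every bracketing. The *depth* of a term is the number of operations $\oplus$ through which it passes. Call the identity term *exposed* if its depth is at most two. Call a resolvent *exposed* if its depth is at most one after the identity term has been erased. Let $\kappa$ be the total weight of the exposed terms, and let $R_n$ be the best constant that can replace $1/\sqrt{n+1}$ in (1.3) in all Hadamard spaces. Our main result (Theorem 3.8) is

$$\frac{1-\min\{\beta_0,\kappa\}}{4\sqrt{1+\kappa n}}\ \le\ R_n\ \le\ \frac{2500}{\sqrt{1+\kappa n}}. \tag{1.4}$$

For example, suppressing the weights and writing $J_i=J_\lambda^{A_i}$,

$$\begin{aligned}
(((x\oplus J_1x)\oplus J_2x)\oplus J_3x)\oplus J_4x\quad&\text{has }\kappa=\beta_4,\\
((x\oplus J_1x)\oplus J_2x)\oplus (J_3x\oplus J_4x)\quad&\text{has }\kappa=0.
\end{aligned}\tag{1.5}$$

Thus the sum used in [8] keeps the exponent in (1.3). For $N\ge3$, however, its worst case is governed by the last weight alone, even when the identity carries almost all the weight. Moving one pair of brackets can destroy convergence.

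As in [2,11], the upper bound is obtained by showing that long pieces of an orbit are almost straight. Those papers lengthen a piece one step at a time. We double its length by comparing midpoints, which avoids the exponential loss. The lower bound rests on a realization theorem (Theorem 3.7): for every surjective isometry $g$ of a bounded Hadamard space, the mapping $\kappa I\oplus(1-\kappa)g$ is the restriction of a sum (1.2) of projections with the prescribed weights and brackets. The idea of closing up flat strips with a twist comes from [12], although our gluing construction is different.

## 2 Preliminaries

We collect here the notation and the known results on which the proofs rely.

**Definition 2.1** In a geodesic space, $(1-t)a\oplus tb$ denotes the point at distance $t\,d(a,b)$ from $a$ on a geodesic from $a$ to $b$. The space is *CAT(0)* if

$$d^2((1-t)a\oplus tb,z)\le(1-t)d^2(a,z)+td^2(b,z)-t(1-t)d^2(a,b) \tag{2.1}$$

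for all $a,b,z$ and $t\in[0,1]$. An *Hadamard space* is a complete CAT(0) space. We write $m(a,b)$ for the midpoint of $a$ and $b$.

In a CAT(0) space, geodesics are unique, local geodesics are geodesics, and the metric is jointly convex [7, Chapters II.1–II.2]. Products always carry the $\ell^2$ metric.

**Definition 2.2** [6] For $a,b,u,v\in X$, put
$$\langle\overrightarrow{ab},\overrightarrow{uv}\rangle=\tfrac12\big(d^2(a,v)+d^2(b,u)-d^2(a,u)-d^2(b,v)\big).$$

This pairing is symmetric, and $\langle\overrightarrow{ab},\cdot\rangle=\langle\overrightarrow{ac},\cdot\rangle+\langle\overrightarrow{cb},\cdot\rangle$. In a CAT(0) space it satisfies the Cauchy–Schwarz inequality $\langle\overrightarrow{ab},\overrightarrow{uv}\rangle\le d(a,b)d(u,v)$.

**Definition 2.3** A mapping $T:X\to X$, with fixed point set $F(T)$, is *nonexpansive* if it is $1$-Lipschitz. It is *firmly nonexpansive* if $d^2(Tx,Ty)\le\langle\overrightarrow{TxTy},\overrightarrow{xy}\rangle$ for all $x,y$ (this is called property $(P_2)$ in [2,11,16]). It is *asymptotically regular* if $d(T^nx,T^{n+1}x)\to0$ for every $x$.

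**Definition 2.4** [9] Let $X^*$ be the dual of an Hadamard space $X$ in the sense of [1]. An operator $A:X\to2^{X^*}$ is *monotone* if $\langle x^*-y^*,\overrightarrow{yx}\rangle\ge0$ whenever $x^*\in Ax$ and $y^*\in Ay$. Its *resolvent* is $J_\lambda^Ax=\{z:[\frac1\lambda\overrightarrow{zx}]\in Az\}$. The *range condition* requires $J_\lambda^A$ to be everywhere defined for each $\lambda>0$.

**Theorem 2.5** [9] *If $A$ is monotone and satisfies the range condition, then $J_\lambda^A$ is single-valued and firmly nonexpansive, and $F(J_\lambda^A)=A^{-1}(0)$.*

In Hilbert spaces these are the usual notions. The projection $P_C$ onto a nonempty closed convex set is such a resolvent, namely that of the subdifferential of the indicator function of $C$ [8, Sect. 4].

**Definition 2.6** Let $N\ge1$, and let $\beta_0,\dots,\beta_N>0$ have sum one. Put $\beta(B)=\sum_{i\in B}\beta_i$. A *bracketing* splits $\{0,\dots,N\}$ into two nonempty *principal blocks*, and goes on splitting each block in two until only singletons remain. With $J_0=I$ and $J_i=J_\lambda^{A_i}$, define
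$$S_{\{i\}}=J_i,\qquad S_Bx=\frac{\beta(B')}{\beta(B)}S_{B'}x\oplus\frac{\beta(B'')}{\beta(B)}S_{B''}x\quad\text{if $B$ splits into $B'$ and $B''$}.$$
The *finite sum* is $S=S_{\{0,\dots,N\}}$. Its exposed terms and the number $\kappa$ are defined as in Sect. 1.

By induction, every $S_B$ is nonexpansive, and

$$d^r(Sx,y)\le\sum_{i=0}^N\beta_i\,d^r(J_ix,y),\qquad r=1,2. \tag{2.2}$$

**Remark 2.7** Each block $B\neq\{0\}$ has exactly one of the following types, and we assign it a number $\kappa(B)$.

(I) $B=\{i\}$ or $B=\{0,i\}$ with $i\ge1$. Put $\kappa(B)=\beta(B)$.

(II) $B$ splits into $\{0\}$ and a block with at least two elements. Put $\kappa(B)=\beta_0$.

(III) $B$ splits into two blocks, neither of which is $\{0\}$. Put $\kappa(B)=0$.

Call a bracketing *outer* if $\{0\}$ is a principal block, and *inner* otherwise. For an inner bracketing with principal blocks $B^\pm$, we have $\kappa=\kappa(B^+)+\kappa(B^-)$. For an outer bracketing with $N\geq2$, the block $\{1,\dots,N\}$ splits into blocks $B^\pm$, and $\kappa=\beta_0+\kappa(B^+)+\kappa(B^-)$. If $N=1$, then $\kappa=1$. At most three terms are ever exposed.

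**Lemma 2.8** [7, Theorem II.11.1] *Glue two Hadamard spaces $X_1,X_2$ by an isometry between nonempty closed convex subsets, and denote the common subset by $C$. The result is an Hadamard space containing $X_1$ and $X_2$ isometrically, and*
$$d(a,b)=\inf_{w\in C}\big(d(a,w)+d(w,b)\big)\qquad(a\in X_1,\ b\in X_2).$$

**Lemma 2.9** *Let $T$ be a nonexpansive self-mapping of an Hadamard space.*

(i) (see [3,10]) *If $T$ has a bounded orbit, then $F(T)$ is nonempty, closed and convex. If $T$ is also asymptotically regular, then every orbit $\Delta$-converges to a fixed point, that is, this point is the asymptotic center of each of its subsequences.*

(ii) [15] *If $F(T)\ne\emptyset$ and $u\in X$, then the solution of $v_t=tu\oplus(1-t)Tv_t$ converges strongly to $P_{F(T)}u$ as $t\downarrow0$.*

**Lemma 2.10** [18] *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_ns_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup s_n\le0$. Then $a_n\to0$.*

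## 3 Main results

Throughout, the $A_i$ are monotone operators satisfying the range condition on an Hadamard space $X$, the parameter $\lambda>0$ is fixed, and $S$ is their finite sum. We measure how far four points are from forming a parallelogram by

$$\begin{aligned}\Psi(a,a';b,b')&=d^2(a,a')+d^2(b,b')-2\langle\overrightarrow{aa'},\overrightarrow{bb'}\rangle\\&=d^2(a,b)+d^2(a',b')-2\langle\overrightarrow{ab},\overrightarrow{a'b'}\rangle .\end{aligned}$$

A mapping $J$ is firmly nonexpansive exactly when

$$\Psi(x,y;Jx,Jy)\le d^2(x,y)-d^2(Jx,Jy)\qquad(x,y\in X). \tag{3.1}$$

**Lemma 3.1** *Let $c=(1-t)a\oplus tb$ and $c'=(1-t)a'\oplus tb'$, where $t\in[0,1]$. Then*

(i) $(d(a,a')-d(b,b'))^2\le\Psi(a,a';b,b')$;

(ii) $4d^2(m(a,b'),m(a',b))\le\Psi(a,a';b,b')$;

(iii) $\Psi(a,a';c,c')\le\Psi(a,a';b,b')$;

(iv) $(1-t)\Psi(a,a';c,c')+t\Psi(b,b';c,c')\le(1-t)d^2(a,a')+td^2(b,b')-d^2(c,c')$.

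*Proof* Part (i) is the Cauchy–Schwarz inequality, and (ii) follows by applying (2.1) to each midpoint in turn.

For (iii), put $l=d(a,b)$ and $l'=d(a',b')$. Then
$$\langle\overrightarrow{ab},\overrightarrow{a'b'}\rangle-\langle\overrightarrow{ac},\overrightarrow{a'c'}\rangle=\langle\overrightarrow{ac},\overrightarrow{c'b'}\rangle+\langle\overrightarrow{cb},\overrightarrow{a'b'}\rangle\le(1-t^2)ll'.$$
The second formula for $\Psi$ gives $\Psi(a,a';b,b')-\Psi(a,a';c,c')\ge(1-t^2)(l-l')^2\geq0$.

For (iv), note that $(1-t)d^2(a,c)+td^2(b,c)=t(1-t)l^2$. Hence (2.1) gives
$$d^2(c,c')\le(1-t)\big(d^2(a,c')-d^2(a,c)\big)+t\big(d^2(b,c')-d^2(b,c)\big).$$
Add the same inequality with primed and unprimed points exchanged. The result is
$$d^2(c,c')\le(1-t)\langle\overrightarrow{aa'},\overrightarrow{cc'}\rangle+t\langle\overrightarrow{bb'},\overrightarrow{cc'}\rangle,$$
which is equivalent to (iv). □

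Part (iv) expresses the firm nonexpansiveness of the projection onto the diagonal of a weighted square of $X$, a fact used in [16].

For $\nu>0$ and $\eta\ge0$, we say that $S$ has *property $(\nu,\eta)$* if there are nonexpansive mappings $V,U:X\to X$ such that, for all $x,y\in X$,

$$\begin{gathered}\nu\big[\Psi(x,y;Vx,Vy)+\Psi(Vx,Vy;Ux,Uy)\big]\le d^2(x,y)-d^2(Sx,Sy),\\ d(Ux,Sx)\le\eta\,d(x,Sx).\end{gathered}\tag{3.2}$$

**Lemma 3.2** (i) *If the bracketing is inner and $\kappa>0$, then $S$ has property $(\kappa/2,0)$.*

(ii) *If it is outer, then $S$ has property $(\beta_0,0)$. It also has property $(\beta_i,\beta_0/(1-\beta_0))$ for every exposed resolvent $J_i$.*

*Proof* (i) Choose a principal block $B$ with $\kappa(B)\ge\kappa/2$, and put $V=S_B$ and $U=S$. We claim that

$$\kappa(B)\Psi(x,y;Vx,Vy)\le\beta(B)\big(d^2(x,y)-d^2(Vx,Vy)\big). \tag{3.3}$$

If $B=\{i\}$, this is (3.1). Otherwise $V=(1-t)I\oplus tG$, where $G$ is nonexpansive and $1-t=\beta_0/\beta(B)$. By Lemma 3.1(iv),
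$$(1-t)\Psi(x,y;Vx,Vy)\le(1-t)d^2(x,y)+td^2(Gx,Gy)-d^2(Vx,Vy).$$
This proves (3.3) for type (II). If $B=\{0,i\}$, then $G=J_i$, and we add the inequality
$$t\Psi(x,y;Vx,Vy)\le t\big(d^2(x,y)-d^2(Gx,Gy)\big),$$
which follows from Lemma 3.1(iii) and (3.1). This proves the claim.

Lemma 3.1(iv), applied to the last operation in $S$, gives
$$\beta(B)\Psi(Vx,Vy;Sx,Sy)\le\beta(B)d^2(Vx,Vy)+(1-\beta(B))d^2(x,y)-d^2(Sx,Sy).$$
Adding (3.3) and using $\beta(B)\ge\kappa(B)$, we obtain (3.2).

(ii) Write $S=\beta_0I\oplus(1-\beta_0)G$, where $G=S_{\{1,\dots,N\}}$. The first assertion follows from Lemma 3.1(iv), with $V=I$ and $U=S$.

For the second, take $V=J_i$ and $U=G$. Either $G=J_i$, or $J_i$ enters the last operation in $G$ with weight $\beta_i/(1-\beta_0)$. In both cases, (3.1) and Lemma 3.1(iv) give
$$\begin{aligned}\beta_i\big[\Psi(x,y;Vx,Vy)+\Psi(Vx,Vy;Gx,Gy)\big]&\le(1-\beta_0)\big(d^2(x,y)-d^2(Gx,Gy)\big)\\&\le d^2(x,y)-d^2(Sx,Sy).\end{aligned}$$
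Finally, $d(Gx,Sx)=\frac{\beta_0}{1-\beta_0}d(x,Sx)$. □

For an orbit $x_n=S^nx$, put
$$\omega_k(n)=\frac{d(x_n,x_{n+k})}{k},\qquad\delta_n=\omega_1(n).$$
These quantities are nonincreasing in $n$. The next lemma is the central estimate, and $\|\cdot\|_2$ denotes the norm of $\ell^2$.

**Lemma 3.3** *Suppose that $S$ has property $(\nu,\eta)$. For each $k\ge1$ there is a nonnegative sequence $f_k$ such that*
$$\omega_k(n)\le\omega_{2k}(n)+f_k(n)+\eta\delta_0\quad(n\ge0),\qquad\|f_k\|_2\le\frac{3k\delta_0}{\sqrt\nu}.$$

*Proof* Define $e_k(n)\ge0$ by
$$\nu\,e_k(n)^2=d^2(x_n,x_{n+k})-d^2(x_{n+1},x_{n+k+1}).$$
The sum over $n$ telescopes, so $\|e_k\|_2\le k\delta_0/\sqrt\nu$.

Put $m_{i,j}=m(x_i,Vx_j)$, and let $i<j$. By (3.2) and Lemma 3.1(ii),
$$d(m_{i,j},m_{j,i})\le\tfrac12e_{j-i}(i),\qquad d\big(m(Ux_i,Vx_j),m(Ux_j,Vx_i)\big)\le\tfrac12e_{j-i}(i).$$
Replacing $Ux_i$ and $Ux_j$ by $x_{i+1}$ and $x_{j+1}$ moves each of the last two midpoints by at most $\eta\delta_0/2$. Passing from $m_{i+1,j}$ through $m_{j+1,i}$ to $m_{i,j+1}$, we therefore get
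$$d(m_{i+1,j},m_{i,j+1})\le\tfrac12\big(e_{j-i}(i)+e_{j-i+1}(i)\big)+\eta\delta_0.$$
Apply this with $i=n+k-s$ and $j=n+k+s-1$, and sum over $s=1,\dots,k$:

$$d(m_{n+k,n+k},m_{n,n+2k})\le\frac12\sum_{s=1}^k(e_{2s-1}+e_{2s})(n+k-s)+k\eta\delta_0. \tag{3.4}$$

Convexity of the metric and nonexpansiveness of $V$ give

$$d(m_{n,n},m_{n,n+2k})\le\tfrac12d(x_n,x_{n+2k}). \tag{3.5}$$

By Lemma 3.1(i), (iii) and (3.2),

$$d(x_n,x_{n+k})\le d(m_{n,n},m_{n+k,n+k})+e_k(n). \tag{3.6}$$

Combining (3.4)–(3.6) and dividing by $k$ yields the required inequality with
$$f_k(n)=\frac1k\Big(e_k(n)+\frac12\sum_{s=1}^k(e_{2s-1}+e_{2s})(n+k-s)\Big).$$
The triangle inequality in $\ell^2$ gives $\|f_k\|_2\le(k+\frac32)\delta_0/\sqrt\nu\le3k\delta_0/\sqrt\nu$. □

**Lemma 3.4** *If $\kappa>0$, then for all integers $l,n\ge0$,*

$$\delta_n\le\omega_{2^l}(0)+\Big(\frac14+\frac{16\cdot2^l}{\sqrt{\kappa(n+1)}}\Big)\delta_0. \tag{3.7}$$

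*Proof* We sum Lemma 3.3 over $k=2^j$, $0\le j<l$, with the aim of finding $f\geq0$ such that

$$\delta_i\le\omega_{2^l}(i)+f(i)+\tfrac14\delta_0\quad(i\ge0),\qquad\|f\|_2\le\frac{16\cdot2^l\delta_0}{\sqrt\kappa}. \tag{3.8}$$

If $S$ has property $(\kappa/3,0)$, this is immediate. Otherwise, by Lemma 3.2, the bracketing is outer and $\beta_0<\kappa/3$. Some exposed resolvent then has weight $\nu\ge\kappa/3$. Choose the integer $q\ge0$ with $4^q\le\nu/\beta_0<4^{q+1}$. Since $\beta_0/(1-\beta_0)\le\beta_0/\nu$, the mapping $S$ has properties $(\beta_0,0)$ and $(\nu,4^{-q})$.

Use the first property for $j<l-q$ and the second for the remaining values of $j$. The constant errors add up to at most $q4^{-q}\delta_0\le\delta_0/4$. The other errors have total norm at most
$$\frac{3\cdot2^{l-q}\delta_0}{\sqrt{\beta_0}}+\frac{3\cdot2^l\delta_0}{\sqrt\nu}\le\frac{9\cdot2^l\delta_0}{\sqrt\nu}\le\frac{16\cdot2^l\delta_0}{\sqrt\kappa}.$$
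This proves (3.8). Now choose $i\le n$ with $f(i)\le\|f\|_2/\sqrt{n+1}$, and use $\delta_n\le\delta_i$ and $\omega_{2^l}(i)\le\omega_{2^l}(0)$. □

We can now prove the upper estimates. The constants have not been optimized.

**Theorem 3.5** *Let $x\in X$ and $n\ge0$.*

(i) *For every $p\in F(S)$,*
$$d(S^nx,S^{n+1}x)\le\frac{2500\,d(x,p)}{\sqrt{1+\kappa n}}.$$

(ii) *Suppose that $\kappa>0$ and that each $A_i$ has a zero. Then, even if $F(S)=\emptyset$,*
$$d(S^nx,S^{n+1}x)\le\frac{70\,\sigma}{(\kappa(n+1))^{1/4}},\qquad\text{where }\ \sigma^2=\sum_{i=1}^N\beta_i\,d^2\big(x,A_i^{-1}(0)\big).$$

*Proof* **Step 1** Suppose that $\kappa>0$ and that $\omega_k(0)\le Mk^{-s}$ for all $k\geq1$, where $0<s\le1$. We show that

$$\delta_n\le4M\Big(\frac{300}{\sqrt{\kappa(n+1)}}\Big)^s. \tag{3.9}$$

Put $n_0=0$ and $n_j=n_{j-1}+\lfloor4^{j+7}/\kappa\rfloor$. Applying (3.7) with $l=j$ to the orbit of $x_{n_{j-1}}$ gives
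$$\delta_{n_j}\le M2^{-js}+\tfrac38\delta_{n_{j-1}}.$$
As $\delta_0\le M$, induction yields $\delta_{n_j}\le4M2^{-js}$. If $n_j\le n<n_{j+1}$, then $\kappa(n+1)\le4^{j+9}/3\le300^2\cdot4^j$, and (3.9) follows.

**Step 2** If $p\in F(S)$, then $d(x_0,x_k)\le2d(x,p)$ for every $k$. In particular $\delta_n\le2d(x,p)$, which settles (i) for $\kappa=0$. For $\kappa>0$, use (3.9) with $s=1$ and $M=2d(x,p)$ to obtain
$$(1+\kappa n)\delta_n^2\le(4+2400^2)\,d^2(x,p).$$
This proves (i).

**Step 3** Let $p_i\in A_i^{-1}(0)$ and $y,z\in X$. By (3.1), $d^2(J_iz,p_i)\le d^2(z,p_i)-d^2(z,J_iz)$. Therefore
$$\begin{aligned}d^2(J_iz,y)-d^2(z,y)&=2\langle\overrightarrow{zJ_iz},\overrightarrow{yp_i}\rangle+d^2(J_iz,p_i)-d^2(z,p_i)\\&\le2d(z,J_iz)d(y,p_i)-d^2(z,J_iz).\end{aligned}$$
Take the infimum over $p_i$ and apply (2.2):

$$d^2(Sz,y)\le d^2(z,y)+\sum_{i=1}^N\beta_i\Big(2d(z,J_iz)\,d\big(y,A_i^{-1}(0)\big)-d^2(z,J_iz)\Big). \tag{3.10}$$

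For $y=x$, the last sum is at most $\sigma^2$. Hence $d(x_0,x_k)\le\sigma\sqrt k$, and (ii) follows from (3.9) with $s=1/2$ and $M=\sigma$. □

For the lower estimates we need the following construction.

**Lemma 3.6** *Let $K$ be a bounded Hadamard space and $g:K\to K$ a surjective isometry. Let $r\in(0,1)$ and $t_{-1},t_1\in(0,1]$. For every sufficiently large $H$, there is an Hadamard space $Y$ containing $K\times[0,H]$ isometrically, with closed convex subsets $D_{-1},D_1$ isometric to $K$, such that the mappings $G_j=(1-t_j)I\oplus t_jP_{D_j}$ satisfy*

$$(1-r)G_{-1}(k,0)\oplus rG_1(k,0)=(gk,H)\qquad(k\in K). \tag{3.11}$$

*If $K$ is compact, so is $Y$.*

*Proof* **Step 1** We define three strips and three wedges. The circumcenter $p$ of $K$ is fixed by $g$ [7, II.2.7–2.8]. Write $|k|=d(k,p)$, and put
$$\phi_{-1}=-\arctan r,\quad\phi_0=0,\quad\phi_1=\arctan(1-r),\quad\rho=\tfrac18\min\{\phi_1,-\phi_{-1}\},\quad\gamma=\cot\rho.$$
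Fix $L>\gamma\sup_K|k|$. Let $H\ge2L$ and $\ell=H-L$. In $\mathbb R^2$, put $\xi_j=(\cos\phi_j,\sin\phi_j)$ and $c_j=(L,L\tan\phi_j)$. Then $c_0=(1-r)c_{-1}+rc_1$.

Let $\mathcal T$ be the solid triangle with vertices $0,c_{-1},c_1$, and consider the closed convex set
$$W=\{(k,z)\in K\times\mathcal T:\ z_1\ge\gamma|k|\}.$$
The rays of arguments $\pm4\rho$ cut $\mathcal T$ into three triangles. They thereby cut $W$ into closed convex wedges $W_{-1},W_0,W_1$, with $K\times\{c_j\}\subset W_j$. For $j=\pm1$, let $\Sigma_j=W_0\cap W_j$.

Take three separate strips $E_j=K\times[-\ell,s_j]$, where $s_0=L$ and
$$s_j=-\ell+\frac{\ell+L/\cos\phi_j}{t_j}\qquad(j=\pm1).$$
The strip $E_j$ contains the closed convex sets
$$Q_j^-=\{(k,s):-\ell\le s\le-\gamma|k|\},\qquad Q_j^+=\{(k,s):\gamma|k|\le s\cos\phi_j\le L\}.$$
Glue $E_j$ to $W_j$ along $Q_j^+$ by $(k,s)\mapsto(k,s\xi_j)$. By Lemma 2.8, this gives three Hadamard spaces $Z_j$. In each of them, write $o=(p,0)$.

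**Step 2** Let $\Sigma$ be one of the faces $\Sigma_{\pm1}$ contained in $W_j$. We show that, in $Z_j$,

$$d(a,b)=d(a,o)+d(o,b)\qquad(a\in Q_j^-,\ b\in\Sigma). \tag{3.12}$$

We may assume that $a,b\ne o$. Let $w\in Q_j^+\setminus\{o\}$. For $(k,s)\in Q_j^\pm\setminus\{o\}$, the angle at $o$ between $(k,s)$ and $(p,s)$ is $\arctan(|k|/|s|)\le\rho$. The same bound holds for $(k,z)$ and $(p,z)$ in $W$. Also, the ray through $\xi_j$ makes an angle of at least $4\rho$ with the ray defining $\Sigma$. The triangle inequality for angles gives
$$\angle_o(a,w)\ge\pi-2\rho\ \text{ in }E_j,\qquad\angle_o(w,b)\ge2\rho\ \text{ in }W_j.$$

The CAT(0) law of cosines implies $d(v,w)\ge d(v,o)-d(o,w)\cos\angle_o(v,w)$. Consequently,
$$d(a,w)\ge d(a,o)+d(o,w)\cos2\rho,\qquad d(w,b)\ge d(o,b)-d(o,w)\cos2\rho.$$
Adding these and using the distance formula of Lemma 2.8 proves (3.12). In particular, $Q_j^-\cup\Sigma$ is closed and convex in $Z_j$.

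**Step 3** We glue with a twist. For $j=\pm1$, map $Q_0^-\cup\Sigma_j\subset Z_0$ onto $Q_j^-\cup\Sigma_j\subset Z_j$ by $(k,s)\mapsto(gk,s)$ on $Q_0^-$ and by the identity on $\Sigma_j$. Since $gp=p$, this is an isometry by (3.12). Attach $Z_1$ and then $Z_{-1}$ to $Z_0$ along these isometries. Lemma 2.8 gives an Hadamard space $Y$ in which all $E_j$ and $W_j$ are isometrically embedded. It is compact if $K$ is.

**Step 4** We show that each path $\{k\}\times[c_{-1},c_1]$ is a geodesic of $Y$. It consists of three geodesic segments, so it suffices to examine a junction $b\in\Sigma_j$. Take points $v\in W_0$ and $v'\in W_j$ of the path within $L/4$ of $b$. Their distance in $Y$ is the infimum of $d(v,w)+d(w,v')$ over $w\in Q_0^-\cup\Sigma_j$.

For $w\in Q_0^-$, (3.12) gives $d(b,w)\ge L$, so the sum is at least $3L/2$. For $w\in\Sigma_j$, the sum is at least the distance of $v$ and $v'$ in $W$, with equality at $w=b$. That distance is at most $L/2$. Thus the path is a local geodesic, and hence a geodesic.

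**Step 5** Put $D_j=K\times\{s_j\}\subset E_j$ for $j=\pm1$. Since $\ell\ge L$, the point $(k,-\ell)\in E_0$ belongs to $Q_0^-$, and is identified with $(gk,-\ell)\in E_j$. Its projection onto $D_j$ is $(gk,s_j)$. By the choice of $s_j$, its image under $G_j$ is $(gk,L/\cos\phi_j)\in E_j$, that is, $(gk,c_j)\in W_j$.

By Step 4, the combination of these two images with weights $1-r$ and $r$ is $(gk,c_0)\in W_0$, that is, $(gk,L)\in E_0$. Identifying $E_0$ with $K\times[0,H]$ by a shift gives (3.11). □

**Theorem 3.7** *Fix the weights and the bracketing. Let $K$ be a bounded Hadamard space and $g:K\to K$ a surjective isometry. There are an Hadamard space $X$ containing $K$ isometrically and closed convex sets $C_1,\dots,C_N\subset X$, each isometric to $K$, such that the finite sum with $J_i=P_{C_i}$ satisfies*
$$Sk=\kappa k\oplus(1-\kappa)gk\qquad(k\in K).$$
*If $K$ is compact, then $X$ can be chosen compact.*

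*Proof* If $N=1$, take $X=C_1=K$. Let $N\ge2$, and write $g_\theta k=\theta k\oplus(1-\theta)gk$.

**Step 1** Let $B\ne\{0\}$ be a block. For every sufficiently large $H$, we construct an Hadamard space $Y\supset K\times[0,H]$ and sets $C_i\subset Y$, $i\in B\setminus\{0\}$, such that

$$S_B(k,0)=\big(g_{\kappa(B)/\beta(B)}k,\ H\big)\qquad(k\in K). \tag{3.13}$$

Put $t(B)=\beta(B\setminus\{0\})/\beta(B)\in(0,1]$. If all the sets $C_i$ of a block $B$ equal one set $D$, then $S_Bx$ is computed within the segment from $x$ to $P_Dx$. In that case $S_B=(1-t(B))I\oplus t(B)P_D$.

For type (I), take $Y=K\times[0,H/t(B)]$ and $C_i=K\times\{H/t(B)\}$.

For type (III), let $B$ split into $B'$ and $B''$. Apply Lemma 3.6 with $r=\beta(B'')/\beta(B)$, $t_{-1}=t(B')$ and $t_1=t(B'')$. Use $D_{-1}$ for all the sets of $B'$, and $D_1$ for all those of $B''$.

For type (II), the block $B'=B\setminus\{0\}$ is of type (III). Realize it with height $H/t(B)$. Then
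$$S_B(k,0)=(1-t(B))(k,0)\oplus t(B)\big(gk,H/t(B)\big)=\big(g_{\beta_0/\beta(B)}k,\ H\big).$$

**Step 2** Let $B^\pm$ be the blocks of Remark 2.7. Apply Step 1 to them, with large heights satisfying $\beta(B^+)H^+=\beta(B^-)H^-$. Glue the resulting spaces $Y^\pm$ along $K=K\times\{0\}$ to obtain $X$. Since $Y^\pm$ are convex in $X$, (3.13) remains valid. By the distance formula in Lemma 2.8, the two strips form an isometric copy of $K\times[-H^-,H^+]$.

Put $B=B^+\cup B^-$. In this product, the heights of $S_{B^+}k$ and $S_{B^-}k$ have weighted mean zero. Their first coordinates lie on the segment from $k$ to $gk$. Hence
$$S_Bk=g_\theta k,\qquad\theta=\frac{\kappa(B^+)+\kappa(B^-)}{\beta(B)}.$$
For an inner bracketing, $S=S_B$ and $\theta=\kappa$. For an outer one, $Sk=\beta_0k\oplus(1-\beta_0)g_\theta k=g_\kappa k$. □

For fixed weights and bracketing, let $R_n$ be the least constant such that
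$$d(S^nx,S^{n+1}x)\le R_n\,d(x,p)$$
for all Hadamard spaces $X$, all monotone $A_1,\dots,A_N$ satisfying the range condition, all $x\in X$ and all $p\in F(S)$.

**Theorem 3.8** *For all weights, every bracketing and every $n\ge0$,*
$$\frac{1-\min\{\beta_0,\kappa\}}{4\sqrt{1+\kappa n}}\le R_n\le\frac{2500}{\sqrt{1+\kappa n}}.$$
*Moreover, projections in compact spaces already give*

$$R_n\ge\frac{1-\kappa}{2\sqrt{1+\kappa n}}. \tag{3.14}$$

*Proof* The upper bound is Theorem 3.5(i).

**Step 1** Apply Theorem 3.7 to the closed unit disc $K\subset\mathbb C$ and the rotation through an angle $\vartheta\in(0,\pi]$ with $\sin^2(\vartheta/2)=1/(1+8\kappa n)$. On $K$, the mapping $S$ is multiplication by $\mu=\kappa+(1-\kappa)e^{\mathrm i\vartheta}$. We have
$$|1-\mu|=\frac{2(1-\kappa)}{\sqrt{1+8\kappa n}},\qquad|\mu|^{2n}=\Big(1-\frac{4\kappa(1-\kappa)}{1+8\kappa n}\Big)^n\ge\frac12,$$
where the last step is Bernoulli's inequality. Taking $x=1$ and $p=0$ gives $R_n\ge|1-\mu||\mu|^n$, and (3.14) follows. This also proves the stated lower bound when $\kappa\le1/2$.

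**Step 2** Let $\kappa>1/2$. Take $X=\mathbb C$ and $\lambda A_jz=\mathrm i\theta z$ for all $j$, where $\theta=(n+1)^{-1/2}$. Then $S$ is multiplication by $\mu=\beta_0+(1-\beta_0)/(1+\mathrm i\theta)$, and $|\mu|\ge\operatorname{Re}\mu\ge(1+\theta^2)^{-1}$. Therefore
$$R_n\ge|1-\mu||\mu|^n\ge\frac{(1-\beta_0)\theta}{(1+\theta^2)^{n+1}}\ge\frac{1-\beta_0}{e\sqrt{n+1}}\ge\frac{1-\beta_0}{4\sqrt{1+\kappa n}}.$$
Together with (3.14), this completes the proof. □

For the inductive bracketing with $N\ge3$, only $J_N$ is exposed. Since $\min\{\beta_0,\beta_N\}\le1/2$, we obtain the following.

**Corollary 3.9** *For the inductive bracketing with $N\ge3$ and arbitrary weights,*
$$\frac1{8\sqrt{1+\beta_Nn}}\le R_n\le\frac{2500}{\sqrt{1+\beta_Nn}}\qquad(n\ge0).$$

We next consider the viscosity iteration

$$x_{n+1}=\alpha_nh(x_n)\oplus(1-\alpha_n)Sx_n,\qquad\alpha_n\in(0,1),\quad\alpha_n\to0,\quad\sum\alpha_n=\infty, \tag{3.15}$$

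where $x_0\in X$ and $h:X\to X$ is a contraction with coefficient $\tau<1$. This is algorithm (3.27) of [8] with a constant resolvent parameter and without its outer relaxation step.

**Theorem 3.10** *Fix the weights and the bracketing. The following are equivalent, where* (ii)–(iv) *are required for all Hadamard spaces and all monotone operators satisfying the range condition.*

(i) *$\kappa>0$.*

(ii) *If each $A_i$ has a zero, then $S$ is asymptotically regular.*

(iii) *If $F(S)\ne\emptyset$, then every orbit of $S$ is $\Delta$-convergent to a fixed point.*

(iv) *If $F(S)\neq\emptyset$, then every iteration (3.15) converges strongly to the unique point $\bar z$ with $\bar z=P_{F(S)}h(\bar z)$.*

*Proof* Assume (i). Theorem 3.5 and Lemma 2.9(i) give (ii) and (iii). We prove (iv) in Steps 1–3, the last two of which follow the standard argument (compare [15]).

**Step 1** We show that $d(x_n,Sx_n)\to0$. The point $\bar z$ exists by Banach's principle. Put $u=h(\bar z)$. By induction,
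$$d(x_n,\bar z)\le D:=\max\Big\{d(x_0,\bar z),\frac{d(u,\bar z)}{1-\tau}\Big\}.$$
Thus $d(x_{n+1},Sx_n)\to0$, and so $d(x_{n+k},S^kx_n)\to0$ for each fixed $k$. By Theorem 3.5(i),
$$\limsup_{n\to\infty}d(x_n,Sx_n)\le\frac{2500D}{\sqrt{1+\kappa k}}.$$
Now let $k\to\infty$.

**Step 2** Let $v_t=tu\oplus(1-t)Sv_t$. By (2.1),
$$d^2(v_t,x_n)\le td^2(u,x_n)+(1-t)\big(d(v_t,x_n)+d(x_n,Sx_n)\big)^2-t(1-t)d^2(u,Sv_t).$$
Hence $\limsup_n\big(d^2(v_t,x_n)-d^2(u,x_n)\big)\le-(1-t)d^2(u,Sv_t)$. Let $t\downarrow0$. By Lemma 2.9(ii) and Step 1, the numbers $b_n=\langle\overrightarrow{u\bar z},\overrightarrow{Sx_n\bar z}\rangle$ satisfy $\limsup b_n\le0$.

**Step 3** Put $a_n=d^2(x_n,\bar z)$. From (2.1) and the Cauchy–Schwarz inequality,
$$\begin{aligned}a_{n+1}&\le\alpha_n^2d^2(h(x_n),\bar z)+(1-\alpha_n)^2a_n+2\alpha_n(1-\alpha_n)(\tau a_n+b_n)\\&\le(1-(1-\tau)\alpha_n)a_n+\alpha_n\big(2(1-\alpha_n)b_n+M\alpha_n\big)\end{aligned}$$
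for some constant $M$. Lemma 2.10 gives (iv).

**Step 4** Suppose that $\kappa=0$. Apply Theorem 3.7 with $K=[-1,1]$ and $gk=-k$. Each operator has a zero and $0\in F(S)$, but $S^n(1)=(-1)^n$. So (ii) and (iii) fail.

For (iv), we use alternating coefficients (compare [17]). Let $h\equiv1$ and $x_0=-1$. Take $\alpha_n=1/(n+2)$ for even $n$ and $\alpha_n=4^{-n}$ for odd $n$. The iterates stay in $K$, and $y_n=(-1)^{n+1}x_n$ satisfies
$$y_0=1,\qquad y_{n+1}=(1-\alpha_n)y_n+(-1)^n\alpha_n.$$
An even step does not decrease $y_n$, and an odd step decreases it by at most $2\cdot4^{-n}$. Hence $y_n\ge7/15$ for all $n$, and $\{x_n\}$ does not converge. □

**Remark 3.11** (a) If $N\le3$, every bracketing has an exposed resolvent. By (1.5), $N=4$ is therefore the first case in which convergence can fail.

(b) The lower constant in Theorem 3.8 cannot be absolute without some restriction. For an outer bracketing, $S$ and $S_{\{1,\dots,N\}}$ have the same fixed points, so $R_n\le2(1-\beta_0)$. We have not determined the exact dependence on $1-\beta_0$ when the identity is exposed and $\beta_0\to1$.

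(c) Theorem 3.5(i) uses only the firm nonexpansiveness of the $J_i$. Its proof also applies when the identity term is absent and $N\ge2$, since every bracketing is then inner. In particular, it replaces the exponential bound of [16, Proposition 3.2] by a quadratic one.

## 4 Applications to convex feasibility problems

Let $C_1,\dots,C_N$ be nonempty closed convex subsets of an Hadamard space $X$, possibly with empty intersection, and let $S$ be the finite sum with $J_i=P_{C_i}$.

### 4.1 Approximate least squares solutions

Put $\Phi(x)=\sum_{i=1}^N\beta_id^2(x,C_i)$. The following result describes what the viscosity iteration finds when the sets do not meet.

**Theorem 4.1** *Suppose that $\kappa>0$ and that one of the sets $C_i$ is bounded. Then (3.15) converges strongly to a point $\bar z\in F(S)$, and*
$$\Phi(\bar z)\le4\inf_X\Phi.$$
*In particular, $\bar z\in\bigcap_iC_i$ whenever this intersection is nonempty.*

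*Proof* Let $C_j$ be bounded, and fix $y\in X$. By (2.2), $d(Sx,y)\le(1-\beta_j)d(x,y)+M$, with $M$ independent of $x$. The orbits of $S$ are therefore bounded, so $F(S)\ne\emptyset$ and Theorem 3.10 applies. Taking $z=\bar z$ in (3.10) gives
$$\Phi(\bar z)\le2\sum_{i=1}^N\beta_i\,d(\bar z,C_i)\,d(y,C_i)\le2\sqrt{\Phi(\bar z)\Phi(y)}.$$
Since $y$ was arbitrary, the estimate follows. □

### 4.2 Averaged projections with equal weights

Suppose that $S$ has a fixed point $p$. In a Hilbert space, (1.3) shows that $\varepsilon^{-2}$ iterations suffice to reach a step length of $\varepsilon\,d(x,p)$, whatever the number of sets. In general Hadamard spaces, no choice of brackets preserves this.

**Theorem 4.2** *Let $N\ge3$, $\varepsilon>0$ and $\beta_0=\dots=\beta_N=1/(N+1)$. For the inductive bracketing, the inequality*

$$d(S^nx,S^{n+1}x)\le\varepsilon\,d(x,p)\qquad(x\in X,\ p\in F(S)) \tag{4.1}$$

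*holds whenever $n\ge2500^2(N+1)/\varepsilon^2$. Conversely, for any bracketing, if (4.1) holds for all compact Hadamard spaces and all choices of the sets $C_i$, then*
$$n\ge\frac{N+1}2\Big(\frac1{16\varepsilon^2}-1\Big).$$

*Proof* The first assertion follows from Corollary 3.9. Since $N\ge3$, at most one resolvent is exposed in any bracketing. Thus $\kappa\le2/(N+1)\le1/2$. The compact examples behind (3.14) give $\varepsilon\ge1/(4\sqrt{1+\kappa n})$, which proves the second assertion. □
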